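# A Capacity Threshold for the Slope in the Semi-Parametric Errors-in-Variables Model with Missing Responses and Unknown Error Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $y_i=\xi_i\beta+g(t_i)+\epsilon_i$, $x_i=\xi_i+\mu_i$, with a fixed design $(\xi_i)$, missing responses, $\beta\ne0$, and independent normal errors whose two variances are unknown. Let $C$ be the Shannon capacity of the channel $\xi_i\mapsto(x_i,y_i)$. On every class of designs with entropy at most $H<C$ per complete case, the slope can be estimated at the root-$n$ rate, and we find the exact worst-case variance. For $H>C$ there are classes on which no estimator is consistent. For bounded, locally centred design sequences, one estimator achieves the variance bound with $H$ equal to the unknown block entropy. These results rest on a criterion for arbitrary families of fixed designs: locally uniform root-$n$ estimation of $\beta$ is possible if and only if the $\xi_i$ can be denoised strictly better than by the James–Stein rule. We also obtain the efficiency bound for stationary ergodic designs, where incomplete cases can decide whether root-$n$ estimation is possible.

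*Keywords.* Errors-in-variables, Missing responses, Incidental parameters, Entropy, Strong consistency rate.

## 1. Introduction

This paper concerns the slope $\beta$ in the errors-in-variables (EV) model

$$
\begin{cases} y_i=\xi_i\beta+g(t_i)+\epsilon_i,\\ x_i=\xi_i+\mu_i,\end{cases}\qquad 1\le i\le n. \tag{1.1}
$$

The $\xi_i$ are unobserved constants and $g$ is an unknown function on $[0,1]$. We always see $(x_i,t_i,\delta_i)$, and we see $y_i$ when $\delta_i=1$.

Zhang and Zhang [24] proved the almost sure rate $o(n^{-1/4})$ for a complete-case estimator and two imputation estimators in (1.1). Like Liang et al. [10], they correct least squares by means of the variance of $\mu_i$, which must be known. Without it, least squares is consistent only if the spread of the design diverges (Liu and Chen [11]). Two questions remain. Which fixed designs determine the slope when the error variances are unknown, and how accurately? And what do the incomplete cases contribute?

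For independent, identically distributed $\xi_i$, complete data and normal errors, the first question has a classical answer. Reiersøl [17] showed that a nonzero slope is identified exactly when $\xi_i$ is not normal. Geary [6] and Spiegelman [18] gave estimators, and Bickel and Ritov [1] obtained the efficiency bound and attained it. Serial dependence in $(\xi_i)$ supplies further instruments (Reiersøl [16]).

Less is known for fixed designs. Nussbaum [13] found the minimax risk when the error covariance is known up to scale. Pfanzagl [14] showed that bounds for random nuisance parameters can fail for fixed ones. Strasser [20] recovered them for permutation-invariant estimators, which cannot use the order of the design points.

We answer both questions for normal errors, with no invariance restriction on the estimator. Let $\sigma^2,\tau^2$ be the variances of $\epsilon_i,\mu_i$. Let $\Sigma$ be the limiting mean square of the complete-case $\xi_i$ about their local means, and put

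$$
\omega^2=\sigma^2+\beta^2\tau^2,\qquad s^2=\frac{\sigma^2\tau^2}{\omega^2},\qquad C=\frac12\log\Big(1+\frac{\Sigma}{s^2}\Big). \tag{1.2}
$$

Over classes of designs with entropy at most $H$, the worst-case optimal variance per complete case is

$$
V_H=\frac{\omega^2}{s^2\,(e^{2C}-e^{2H})}\quad (H<C),\qquad V_H=\infty\quad(H\ge C). \tag{1.3}
$$

This follows from an extension of Reiersøl's theorem to arbitrary families of fixed designs, in which "not normal" becomes "the James–Stein rule can be beaten".

The results require normal errors and $\beta\neq0$, and accuracy is always meant locally uniformly (Definition 2.1). Our estimators are randomised, and we make no claim of computational efficiency.

Several tools are borrowed.

- Estimated nuisance parameters serve as weights in Lindsay [9] and in [1].
- Our instrument combines the Stein identity of non-Gaussian component analysis [2], divergence-free denoisers [12] and Monte Carlo estimation of a divergence [15].
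- Splitting a normal vector with artificial noise is known as data fission [8].
- Lemma 5.3 adapts the gradient-based principal components of De, Mossel and Neeman [4].
- Lemma 5.6 is a soft-covering argument in the manner of Wyner [23].
- Sliding-window denoising of individual sequences follows Weissman et al. [22].

Section 2 gives the assumptions and Section 3 the estimator and main results. Section 4 contains examples. Lemmas are stated in Section 5, and all proofs are in Section 6.

## 2. Assumptions

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $N_0$ for a standard normal variable. Let $m=\sum_i\delta_i$ and $\Delta=\operatorname{diag}(\delta_i)$.

Divide $[0,1]$ into $K=\lceil n^{2/3}\rceil$ equal bins. The orthogonal projection $\Pi$ subtracts from each complete-case coordinate the complete-case mean of its bin, and sets the other coordinates to zero. Put $\bar\Pi=\Delta-\Pi$, which has rank at most $K$. We identify $g$ with the vector $(g(t_i))$.

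(A0) The errors $\epsilon_i\sim N(0,\sigma^2)$ and $\mu_i\sim N(0,\tau^2)$ are all independent. The parameter $\vartheta=(\beta,\sigma^2,\tau^2)\in\Theta=(\mathbb R\setminus\{0\})\times(0,\infty)^2$ is unknown.

(A1) The $t_1\le\dots\le t_n$ and the $\delta_i$ are nonrandom, and $\liminf m/n>0$.

(A2) The function $g$, which may depend on $n$, satisfies $|\Pi g|\to0$.

(A3) The design $\xi\in\mathbb R^n$, which may depend on $n$, satisfies $|\xi|^2=O(n)$ and $|\Pi\xi|^2/m\to\Sigma\in(0,\infty)$. We call $\Sigma$ its *power*.

These four conditions hold throughout. Some results use the following special form, which implies (A3).

(A4) $\xi_i=h(t_i)+v_i$, where $h$ is an unknown Lipschitz function and $(\delta_i,v_i)_{i\geq1}$ does not depend on $n$. Moreover $|v|^2=O(n)$, $|\Delta v|^2/m\to\Sigma\in(0,\infty)$ and $|\bar\Pi v|^2=o(n)$.

A *point* is a pair $c=(\vartheta,\xi)$. A *neighbour* of $c$ is a sequence $(\vartheta_n,\xi')$ with $\vartheta_n\to\vartheta$ and $|\xi'-\xi|^2=o(n)$.

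**Definition 2.1.** A possibly randomised estimator $\beta^*$ is *root-$n$ consistent at $c$* if $\sqrt m(\beta^*-\beta_n)$ is tight along every neighbour, for every $g$ satisfying (A2). It has *variance at most $V$ at $c$* if, for all these sequences and all $z>0$,

$$
\limsup_n P\big(\sqrt m\,|\beta^*-\beta_n|>z\sqrt V\big)\le P(|N_0|>z).
$$

Put $\kappa=\beta\tau^2/\omega^2$ and $\Gamma(\vartheta)=s^2\Delta+\tau^2(I-\Delta)$. If $\vartheta$ and $g$ were known, the statistic $x+\kappa\Delta(y-\beta x-g)\sim N(\xi,\Gamma(\vartheta))$ would be sufficient for $\xi$. This leads to a normal means problem with loss

$$
\Lambda(z)=m^{-1}|\Delta(z-\xi)|^2 .
$$

**Definition 2.2.** A *denoiser* is a sequence of possibly randomised maps $D:\Theta\times\mathbb R^n\to\mathbb R^n$. It has *error at most $\rho$ at $c$* if $\Lambda(D(\vartheta_n,U))\le\rho+o_P(1)$ along every neighbour, where $U\sim N(\xi',\Gamma(\vartheta_n))$.

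At every point, the loss of the James–Stein rule $\bar\Pi U+(1-ms^2/|\Pi U|^2)\Pi U$ converges to

$$
\rho_0=\frac{\Sigma s^2}{\Sigma+s^2}.
$$

For $0\le\rho<\rho_0$ define

$$
V(\rho)=\frac{\omega^2}{\Sigma-\rho s^2/(s^2-\rho)}. \tag{2.1}
$$

This increases from $\omega^2/\Sigma$ to infinity, and $V_H=V\big(s^2(1-e^{-2H})\big)$ for $H<C$.

**Remark 2.3.** Every Lipschitz $g$ satisfies (A2). Our lower bounds use only functions $g$ that are constant on bins. Under (A4), small multiples of $h$ can be used instead, so the lower bounds then hold in the Lipschitz model too.

**Remark 2.4.** Random indicators $\delta_i$ independent of the errors are handled by conditioning. They may depend on the design. No use is made of a model for the missingness.

## 3. Main Results

We build an estimator from a sequence of denoisers $D_1,D_2,\dots$. Let $\nu=1/\log n$. For a working value $\vartheta'\in\Theta$, with corresponding $\kappa'$, draw a fresh $Z\sim N(0,I)$ and put

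$$
U'=x+\kappa'\Pi(y-\beta'x)+\nu Z,\qquad
\mathcal E=\operatorname{span}\{\Pi U',\ \Pi D_k(\vartheta',U'):k\le\log n\}. \tag{3.1}
$$

Let $a$ be the orthogonal projection of $U'$ on $\{z\in\mathcal E:\langle z,Z\rangle=0\}$, and set

$$
b(\vartheta')=\langle a,y\rangle/\langle a,x\rangle . \tag{3.2}
$$

Orthogonality to the artificial noise makes $a$ nearly orthogonal to the real noise, whatever its variance. Hence $a$ is a valid instrument even when $\vartheta'$ is wrong.

In the first stage, let $\vartheta'$ run over the points of $\Theta$ whose coordinates are multiples of $(\log n)^{-3}$ of modulus at most $\log n$. Let $\tilde\beta$ be the value of (3.2) for which $|\langle a,x\rangle|/|a|$ is largest, with $0/0=0$. Put

$$
\tilde\sigma^2=\frac{\langle\Pi y,y-\tilde\beta x\rangle}{\operatorname{rank}\Pi},\qquad
\tilde\tau^2=-\frac{\langle\Pi x,y-\tilde\beta x\rangle}{\tilde\beta\operatorname{rank}\Pi}.
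$$

In the second stage, draw $\hat\vartheta$ uniformly from the cube with centre $(\tilde\beta,\tilde\sigma^2,\tilde\tau^2)$ and half-width $n^{-1/4}$. Set

$$
\hat\beta=b(\hat\vartheta). \tag{3.3}
$$

If (3.3) is undefined, or is farther than $n^{-1/2}e^{\sqrt{\log n}}$ from $\tilde\beta$, use $\tilde\beta$ instead. Any other undefined quantity is set to zero.

We say that $\hat\beta$ *attains $V$ at $c$* if it has variance at most $V$ at $c$ and, in addition,

$$
\hat\beta-\beta=o(n^{-\gamma})\ \text{ a.s. for every }\gamma<\tfrac12,\qquad
|a|(\hat\beta-\beta)/\hat\omega\ \Rightarrow\ N(0,1). \tag{3.4}
$$

Here $a$ and $\hat\omega$ are computed from $\hat\vartheta$.

A *class of entropy at most $H$* is specified by finite sets $\mathcal A_n\subset\mathbb R^m$ with $\limsup m^{-1}\log|\mathcal A_n|\le H$. It consists of the designs whose complete-case coordinates lie within $o(\sqrt n)$ of $\mathcal A_n$.

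**Theorem 3.1.** *Assume (A0)–(A3).*

*(a) For every class of entropy at most $H$, there is an estimator (3.3) that attains $V_H$ at every point $(\vartheta,\xi)$ with $\xi$ in the class and $C>H$.*

*(b) Fix $\vartheta,\Sigma,H$ and $V<V_H$. There is a class of entropy at most $H$ such that no estimator has variance at most $V$ at $(\vartheta,\xi)$ for all its designs of power $\Sigma$.*

*(c) Fix $\vartheta,\Sigma$ and $H>C$. There are a class of entropy at most $H$ and a value $\vartheta_2$, as close to $\vartheta$ as desired, such that no estimator is consistent at all designs of the class under both $\vartheta$ and $\vartheta_2$. This holds even if $g=0$ is known.*

For a single design sequence, no class has to be supplied. Round each $\delta_iv_i$ to the nearest multiple of $1/q$, and cut the first $n$ indices into blocks of length $k$. Let $H_{n,k,q}$ be the conditional Shannon entropy of a rounded block given its block of $\delta$'s, under the empirical distribution of the $\lfloor n/k\rfloor$ blocks. The *block entropy* per complete case is

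$$
H(v)=\sup_q\,\inf_k\,\limsup_n\frac{n}{km}H_{n,k,q}.
$$

**Theorem 3.2.** *Assume (A0)–(A2) and (A4), with $v$ bounded.*

*(a) One estimator (3.3), depending on none of $\vartheta,g,h,v$, attains $V_{H(v)}$ whenever $H(v)<C$.*

*(b) Fix $\vartheta,\Sigma,H$ and $V<V_H$. No estimator has variance at most $V$ at all such designs with power $\Sigma$ and $H(v)\le H$.*

The next theorem applies to any family of points.

**Theorem 3.3.** *Assume (A0)–(A3), and let $\mathcal F$ be a family of points.*

*(a) Some estimator is root-$n$ consistent at every $c\in\mathcal F$ if and only if some denoiser has, at every $c\in\mathcal F$, error at most a number $\rho(c)<\rho_0(c)$.*

*(b) Let $0\le\rho(c)<\rho_0(c)$ be any function on $\mathcal F$. Some estimator has variance at most $V(\rho(c))$ at every $c\in\mathcal F$ if and only if some denoiser has error at most $\rho(c)$ at every $c\in\mathcal F$. In that case an estimator (3.3) attains these variances.*

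Finally, let $(\delta_i,v_i)_{i\in\mathbb Z}$ be stationary, ergodic and independent of the errors. Assume $P(\delta_0=1)>0$, $Ev_0^2<\infty$, $E\delta_0v_0=0$ and $\Sigma=E(v_0^2\mid\delta_0=1)>0$. Each realisation is treated as a fixed design $\xi_i=h(t_i)+v_i$, with $h$ Lipschitz.

Let $U_i$ be $v_i$ plus independent normal noise, with variance $s^2$ if $\delta_i=1$ and $\tau^2$ otherwise. Put

$$
\rho_*=E\big[\{v_0-E(v_0\mid U_j,\delta_j,\ j\in\mathbb Z)\}^2\,\big|\,\delta_0=1\big].
$$

**Theorem 3.4.** *Assume (A0) and (A2), with $t_1\le\dots\le t_n$. Almost every realisation satisfies (A1) and (A4), and the following hold.*

*(a) One estimator (3.3), depending neither on the law of the process nor on $\vartheta,g,h$, attains $V(\rho_*)$ at almost every realisation whenever $\rho_*<\rho_0$.*

*(b) Fix $\vartheta$, $h$ and an estimator. At almost every realisation, root-$n$ consistency implies $\rho_*<\rho_0$, and variance at most $V$ implies $V\ge V(\rho_*)$.*

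*(c) Always $\rho_*\le\rho_0$. Equality holds if and only if, given $\delta$, the complete-case $v_i$ are independent $N(0,\Sigma)$ variables that are independent of the incomplete-case $v_i$.*

## 4. Examples

**4.1. Deterministic oscillations.** The simulation design in [24] is built from a rescaled version of $v_i=\sin i$. This sequence has $O(kq)$ rounded blocks of length $k$, so $H(v)=0$ for every missingness pattern. Under (A4), Theorem 3.2 gives the variance $\omega^2/\Sigma$.

Corrected least squares, which needs $\tau$, has variance $(\Sigma\omega^2+\sigma^2\tau^2+2\beta^2\tau^4)/\Sigma^2$; see Fuller [5, Section 1.2]. For $\beta=\sigma=\tau=1$ and $\Sigma=1/2$, the two variances are $4$ and $16$.

**4.2. Independent designs.** Suppose the $v_i$ are independent and no response is missing. If $\mathcal I$ is the Fisher information for location of $U_0$, then $\rho_*=s^2-s^4\mathcal I$ and

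$$
V(\rho_*)=\omega^2/(\Sigma+s^2-1/\mathcal I).
$$

This is the setting of [1], and Theorem 3.4(c) reduces to Reiersøl's condition. It also shows that (1.3) is a worst case: particular designs with entropy above $C$ still allow root-$n$ estimation.

**4.3. The value of incomplete cases.** An estimator that ignores the incomplete cases behaves identically for $v_i$ and $\delta_iv_i$. Its bound therefore comes from applying Theorem 3.4 to $(\delta_i,\delta_iv_i)$. Thus incomplete cases lower the bound exactly when they improve the prediction of the complete-case covariates.

For instance, let $v$ be a Gaussian moving average of order one with nonzero correlation. Observe every second response, starting at a random parity. The complete-case $v_i$ are independent normal variables, so any complete-case estimator fails to be root-$n$ consistent at almost every realisation. With the incomplete cases included, $\rho_*<\rho_0$, and (3.3) is root-$n$ consistent.

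## 5. Preliminary Lemmas

A statement that holds along every neighbour also holds for random neighbours that are independent of the noise and converge in probability. To see this, confine them to a deterministic shrinking ball and choose a nearly worst point of that ball for each $n$. The same argument preserves summability of probabilities if the ball is left with summable probability. We use this without comment.

A *rule* is a sequence of possibly randomised maps $F:\mathbb R^n\to\mathbb R^n$, together with a covariance $\Gamma^*=s_*^2\Delta+\tau_*^2(I-\Delta)$. It *reaches $r$ at $c$* if $s_*>s$, $\tau_*>\tau$ and

$$
\liminf_n P\{\Lambda(F(U))\le r\}>0\quad\text{for }U\sim N(\xi,\Gamma^*).
$$

By Markov's inequality, the last condition holds if $\limsup E\Lambda(F(U))<r$.

**Lemma 5.1.** *Each rule yields countably many denoisers with the following property. If the rule reaches $r$ at $c$ and $r'>r$, then one of them satisfies $\sum_nP(\Lambda>r')<\infty$ along every neighbour of $c$.*

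**Lemma 5.2.** *Given countably many rules, form (3.3) from all the denoisers of Lemma 5.1. Let $r(c)$ be the infimum of the levels reached at $c$. If $r(c)<\rho_0$, then $\hat\beta$ attains $V(r(c))$ at $c$.*

**Lemma 5.3.** *Let $(\phi_j)_{j\geq1}$ be dense in the unit ball of $C_0(\mathbb R)$, and let $W\sim N(0,I_m)$. For every possibly randomised $S:\mathbb R^m\to\mathbb R$ and every $d\ge1$, there is a subspace $\mathcal E_0$ of dimension at most $d$ such that*

$$
|E\phi_j(S(W+w))-E\phi_j(S(W+w'))|\le 2Be^{B^2}(2^{j+1}/d)^{1/2}
$$

*whenever $|w|,|w'|\le B$ and $w-w'\perp\mathcal E_0$.*

**Lemma 5.4.** *Given an estimator $\beta^*$ and countably many denoisers, there is a denoiser $D$ with the following properties at every point $c$.*

*(a) If $\beta^*$ has variance at most $V$, then $V=V(\rho)$ for some $\rho\in[0,\rho_0)$, and $D$ has error at most $\rho$.*

*(b) If $\beta^*$ is root-$n$ consistent, there is $\rho<\rho_0$ such that*

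$$
\liminf_nP\{\Lambda(D)\le\rho\}\ge\tfrac12\quad\text{along every neighbour.} \tag{5.1}
$$

*(c) If one of the given denoisers has error at most $\rho$, so does $D$.*

**Lemma 5.5.** *Let $\mathcal A\subset\mathbb R^m$ be finite, let $\eta,s_*>0$, and put $H=m^{-1}\log|\mathcal A|$. There is a map $F$ such that every $\xi$ within $\eta\sqrt m$ of $\mathcal A$ satisfies*

$$
m^{-1}E|F(\xi+s_*W)-\xi|^2\le s_*^2\Big(1-\frac{s_*^2e^{-2H}}{s_*^2+\eta^2}\Big),\qquad W\sim N(0,I_m).
$$

**Lemma 5.6.** *Let $S>0$ and $H>\frac12\log(1+S/s^2)$. Draw $\lfloor e^{kH}\rfloor$ independent codewords from a law $\pi$ on $\mathbb R^k$. Choose one of them, $X$, uniformly, and put $Y=X+sW$ with $W\sim N(0,I_k)$. Let $k\to\infty$.*

*(a) If $\pi$ is uniform on the sphere of radius $\sqrt{kS}$, the Bayes risk for $X$, given $Y$ and the codebook, has expectation at least $k\{Ss^2/(S+s^2)-o(1)\}$.*

*(b) If $\pi=N(0,SI)$, the expected total variation distance between the law of $Y$ given the codebook and $N(0,(S+s^2)I)$ tends to zero.*

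## 6. Proof of Main Results and Lemmas

**Proof of Theorem 3.1(a).** Apply Lemma 5.5 to $\mathcal A_n$, acting on the complete-case coordinates, for all positive rational $\eta,s_*,\tau_*$. Letting $\eta\downarrow0$ and $s_*\downarrow s$ gives $r(c)\le s^2(1-e^{-2H})$. This is less than $\rho_0$ when $H<C$, so Lemma 5.2 applies. ■

**Proof of Theorem 3.1(b).** If $V<\omega^2/\Sigma$, Lemma 5.4(a) shows that a single design suffices. Otherwise write $V=V(\rho)$. Since $V<V_H$, we can choose $0<S<\Sigma$ with

$$
\tfrac12\log(1+S/s^2)<H,\qquad \rho<Ss^2/(S+s^2). \tag{6.1}
$$

Take $k=\operatorname{rank}\Pi-1$ and a codebook whose Bayes risk is at least the expectation in Lemma 5.6(a). Append one constant coordinate so that every codeword has squared norm $m\Sigma$. Map the codewords isometrically into the range of $\Pi$. This defines a class of entropy at most $H$.

Suppose an estimator had variance at most $V$ at every sequence of codewords. By Lemma 5.4(a), a denoiser would have error at most $\rho$ along every such sequence, hence uniformly over codewords. Projecting its output onto the ball of radius $\sqrt{m\Sigma}$ makes the loss bounded without increasing it. Its Bayes risk would then be at most $\rho+o(1)$, contradicting (6.1). ■

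**Proof of Theorem 3.1(c).** Put $(\vartheta_1,\Sigma_1)=(\vartheta,\Sigma)$. For $\beta_2\ne\beta$ near $\beta$, set

$$
\Sigma_2=\beta\Sigma/\beta_2,\qquad \tau_2^2=\tau^2+\Sigma-\Sigma_2,\qquad \sigma_2^2=\sigma^2+\beta^2\Sigma-\beta_2^2\Sigma_2 .
$$

We may assume that both capacities are below $H$. With $g=0$ and independent $\xi_i\sim N(0,\Sigma_j)$, the two models give the same law $Q$ to the data.

In model $j$, keep this prior for the incomplete cases. Draw the complete-case coordinates from a codebook as in Lemma 5.6(b), with $k=m$ and $S=\Sigma_j$. The data are equivalent to an $N(\xi,\Gamma(\vartheta_j))$ vector together with independent residuals whose law does not involve $\xi$. So for suitable codebooks, both mixtures are within $o(1)$ of $Q$ in total variation.

By the law of large numbers, we may also arrange that both priors give probability $1-o(1)$ to sets on which (A3) holds uniformly. The union of the two codebooks has entropy at most $H$. An estimator consistent at all its designs would converge under $Q$ to both $\beta$ and $\beta_2$. ■

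**Proof of Theorem 3.2.** (a) Fix integers $q,k,B$, a rational $H'$, and a polynomial $\tilde h$ with rational coefficients. Consider sequences $w$ whose entries are multiples of $1/q$ in $[-B,B]$ and for which $(n/km)H_{n,k,q}\le H'$. Let $\mathcal A_n$ consist of the complete-case coordinates of the vectors $(\tilde h(t_i)+w_i)$.

There are $n^{O(1)}$ empirical distributions of blocks. Given $\delta$, each corresponds to $O(\exp\{(n/k)H_{n,k,q}\})$ sequences. Hence $\log|\mathcal A_n|\le mH'+O(\log n)$. Use the rules of Lemma 5.5 with $\eta=2/q$ and rational $s_*,\tau_*$.

For each $q$ and $H'>H(v)$, suitable $k,B,\tilde h$ place the design within $2\sqrt m/q$ of $\mathcal A_n$ for all large $n$. Therefore $r(c)\le s^2(1-e^{-2H(v)})$, and Lemma 5.2 applies.

(b) As before, we may assume $V=V(\rho)$ and (6.1). For a large fixed $k$, take a codebook from Lemma 5.6(a) and append a constant coordinate to obtain squared norm $(k+2)\Sigma$. Embed it isometrically in the zero-sum hyperplane of $\mathbb R^{k+2}$. Its Bayes risk per coordinate exceeds $\rho$.

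Let $h=0$, and let $v_i=0$ at incomplete cases. Fill the complete cases, in order, with independent uniformly chosen codewords. Every resulting sequence is bounded and has power $\Sigma$. Its bin sums are bounded, so (A4) holds.

Given its pattern of $\delta$'s, a block containing $m'$ complete cases takes at most $(k+2)\exp\{H(m'+2k+4)\}$ values. Hence $H(v)\le H$.

If an estimator had variance at most $V$ at all these sequences, Lemma 5.4(a) would give a denoiser with error at most $\rho$ at each. After projection onto a ball, Fatou's lemma bounds its limiting Bayes risk by $\rho$, a contradiction. ■

**Proof of Theorem 3.3.** Given a denoiser $D$, consider the rules $(D(\vartheta^*,\cdot),\Gamma(\vartheta^*))$ with $\vartheta^*$ rational. We claim that if (5.1) holds at $c$, one of these rules reaches $\rho$.

Otherwise choose $\vartheta_j^*\to\vartheta$ with $s_j^*>s$ and $\tau_j^*>\tau$. Choose increasing $n_j$ at which the $j$th rule has $P(\Lambda\le\rho)<1/4$. A neighbour with $\vartheta_{n_j}=\vartheta_j^*$ then contradicts (5.1).

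A denoiser with error at most $\rho(c)$ satisfies (5.1) at every level above $\rho(c)$. The claim and Lemma 5.2 therefore give the "if" parts of (a) and (b). Lemma 5.4(a) gives the "only if" part of (b).

Finally, let $\beta^*$ be any estimator. Lemma 5.4(b), the claim and Lemma 5.2 produce an estimator with finite variance at every point where $\beta^*$ is root-$n$ consistent. Applying Lemma 5.4(a) to that estimator completes (a). ■

**Proof of Theorem 3.4.** The ergodic theorem gives (A1) and all of (A4) except $|\bar\Pi v|^2=o(n)$. For this, write $v=v'+v''$, where $v'_i$ is a function of $(\delta_i,v_i)$ bounded by $B$, $E\delta_0v_0'=0$, and $Ev_0''^2$ is small. Bins are intervals of indices, so for every $k$,

$$
|\bar\Pi v'|^2\le B\sum_{\rm bins}\Big|\sum_{i\in{\rm bin}}\delta_iv_i'\Big|
\le B\sum_{i\le n}\Big|\frac1k\sum_{j=0}^{k-1}\delta_{i+j}v'_{i+j}\Big|+2B^2kK .
$$

Divide by $n$ and let $n\to\infty$, then $k\to\infty$. The bound tends to zero. Since $|\bar\Pi v''|\le|v''|$, the assertion follows.

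(a) Use the rules

$$
F(U)_i=\tilde h(t_i)+\phi\big((\delta_j,U_j-\tilde h(t_j))_{|j-i|\le k}\big),\qquad k<i\le n-k,
$$

with $F(U)_i=0$ otherwise. Here $\tilde h$ is a rational polynomial and $s_*,\tau_*$ are rational. For each $k$, the function $\phi$ runs over a countable set of bounded Lipschitz functions that is uniformly dense in the continuous functions of compact support.

By martingale convergence, some $\phi$ has population risk arbitrarily close to $\rho_*$ when $\tilde h=h$ and $\Gamma^*=\Gamma(\vartheta)$. Since $\phi$ is Lipschitz, small changes in $\tilde h$ and $\Gamma^*$ change the risk little. The ergodic theorem gives $r(c)\le\rho_*$ almost surely. Apply Lemma 5.2.

(b) Apply Lemma 5.4 to the estimator and to the denoisers that Lemma 5.1 produces from these rules. Project the resulting $\Delta D$ onto a ball of radius $B\sqrt n$, where $B^2>2\|h\|_\infty^2+2Ev_0^2$. Let $R_n$ be the conditional expectation of $|\Delta(D-\xi)|^2/\{nP(\delta_0=1)\}$ given the realisation.

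Lemma 5.4(c) gives $\limsup R_n\le\rho_*$ almost surely. The definition of $\rho_*$ gives $ER_n\ge\rho_*$. The $R_n$ are uniformly integrable, so Fatou's lemma forces $\limsup R_n=\rho_*$ almost surely.

At a realisation where the estimator has variance at most $V$, Lemma 5.4(a) gives $V=V(\rho)$ and $\limsup R_n\le\rho<\rho_0$. Hence $\rho_*\le\rho$ there, outside a fixed null set. For root-$n$ consistency, first replace the estimator as in the last paragraph of the proof of Theorem 3.3.

(c) The predictor $\Sigma U_0/(\Sigma+s^2)$ has risk $\rho_0$ given $\delta_0=1$. Thus $\rho_*\le\rho_0$, with equality exactly when this predictor is the conditional mean.

Let $p$ be the conditional density of $U_0$ given $\delta$ and all other $U_j$. On $\{\delta_0=1\}$, differentiating the normal convolution shows that the conditional mean is $U_0+s^2p'(U_0)/p(U_0)$. So equality holds exactly when $p$ is the $N(0,\Sigma+s^2)$ density.

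By stationarity, this says that given $\delta$, each complete-case $U_i$ has that law and is independent of all other $U_j$. Dividing finite-dimensional characteristic functions by those of the noise gives the stated condition. The converse is immediate. ■

**Proof of Lemma 5.1.** Fix positive rationals $\eta,\alpha$. Given $(\vartheta_n,U)$, write $\Gamma_n=\Gamma(\vartheta_n)$, draw $Z\sim N(0,\Gamma_n)$, and put

$$
U_1=U+\eta Z,\qquad U_2=U-Z/\eta .
$$

These vectors are independent. Let $G=\Gamma^*-(1+\eta^2)\Gamma_n$, and output zero unless $G$ is positive definite. Otherwise draw $M=\lceil e^{\alpha m}\rceil$ independent vectors $Z_j\sim N(0,G)$. Compute $F_j=\Delta F(U_1+Z_j)$, and output the $F_j$ nearest to $\Delta U_2$.

Suppose the rule reaches $r$ at $c$. For small $\eta$, the eigenvalues of $G$ are eventually bounded away from zero along every neighbour. The Cauchy–Schwarz inequality gives, for $0\le\psi\le1$,

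$$
E_{N(u,G)}\psi\ \ge\ \big(E_{N(u',G)}\psi\big)^2\exp\{-|G^{-1/2}(u-u')|^2\}. \tag{6.2}
$$

Put $f(u)=P\{\Lambda(F(u+Z_1))\le r\}$. Since $U_1+Z_1\sim N(\xi',\Gamma^*)$, inequality (6.2) with $\Gamma^*$ in place of $G$ gives $Ef(U_1)\ge e^{-o(n)}$. Hence the set $B=\{f\ge Ef(U_1)/2\}$ satisfies $P(U_1\in B)\ge e^{-o(n)}$.

For a normal vector $Y$ with covariance at most $bI$, Gaussian concentration [7] states that

$$
P(Y\in B)\,P\{\operatorname{dist}(Y,B)\ge t\}\le e^{-t^2/(4b)} .
$$

Together with (6.2), this gives $f(U_1)\ge e^{-\alpha m/2}$ outside an event of exponentially small probability. Outside another such event, some $F_{j_0}$ has $\Lambda(F_{j_0})\le r$.

Condition on the list, which is independent of $U_2$. A union bound shows that, with exponentially small failure probability,

$$
|\langle U_2-\xi',F_j-F_{j_0}\rangle|\le t\,|F_j-F_{j_0}|\quad\text{for all }j,\qquad t=2s_*\sqrt{(1+\eta^{-2})\alpha m}.
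$$

Put $d_j=|F_j-\Delta\xi'|$. The selected index satisfies $d_j^2\le d_{j_0}^2+2t(d_j+d_{j_0})$, so $d_j\le d_{j_0}+2t$. Taking $\alpha$ small proves the lemma. ■

**Proof of Lemma 5.2.** Work along a neighbour, and denote its design by $\xi$. Write $\ell_n$ for any fixed power of $\log n$. In Steps 1–3, bounds hold outside events with summable probabilities. Let $\mathsf P$ denote the projection on $\mathcal E$.

*Step 1. Validity at every working value.* Let $\vartheta'$ be a grid point, or a deterministic value tending to $\vartheta$. Write

$$
N=U'-EU'=N^\circ+\nu Z,\qquad N^\circ=\mu+\kappa'\Pi(\epsilon-\beta'\mu).
$$

The covariance of $N^\circ$ is $s_0^2\Pi+\tau_n^2(I-\Pi)$, where

$$
s_0^2=(1-\kappa'\beta')^2\tau_n^2+\kappa'^2\sigma_n^2 .
$$

Both $s_0$ and $1/s_0$ are $O(\ell_n)$. For the latter, use $1=(1-\kappa'\beta')+\beta'\kappa'$. Normal regression gives

$$
\Pi(\epsilon-\beta_n\mu)=\lambda\Pi N^\circ+\bar\omega\,\Pi W,\qquad
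\Pi Z=\frac{\nu}{s_0^2+\nu^2}\,\Pi N+Z^*, \tag{6.3}
$$

where

$$
\lambda=\frac{\kappa'\sigma_n^2-\beta_n\tau_n^2(1-\kappa'\beta')}{s_0^2},\qquad \bar\omega^2=\omega_n^2-\lambda^2s_0^2 .
$$

Here $W$ is standard normal and independent of $(N^\circ,Z)$. The vector $Z^*$ is independent of $N$ and has covariance at most $\Pi$.

Thus $Z^*$ is independent of $\mathcal E$, and $|\mathsf PZ^*|=O(\ell_n)$. Since $\langle a,Z\rangle=0$, the second relation in (6.3) gives $\langle a,N^\circ\rangle=\langle a,N\rangle=O(\ell_n|a|)$. The first then yields

$$
\langle a,y-\beta_nx\rangle=|a|\{\bar\omega N_0+O(|\lambda|\ell_n+|\Pi g|)\}, \tag{6.4}
$$

with $N_0$ independent of $a$. In particular the left side is $O(\ell_n|a|)$, simultaneously over the $O(\ell_n)$ grid points.

*Step 2. Strength near the truth.* Suppose $|\vartheta'-\vartheta_n|=o(\nu^2)$. Then $s_0^2=s'^2+o(\nu^2)$ and $|EU'-\xi|=o(\sqrt n)$. Since $s'\le\tau'$, the matrix $\operatorname{Cov}(U')-\Gamma(\vartheta')$ is eventually nonnegative definite. It has bounded norm and trace $o(n)$.

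So $U'$ is an observation at a random neighbour with parameter $\vartheta'$. By Lemma 5.1, for every $r'>r(c)$,

$$
L:=m^{-1}|\Pi\xi-\mathsf P\xi|^2\le r'+o(1). \tag{6.5}
$$

Take $r'<\rho_0$, and put $q=\Pi U'-\mathsf P\xi$. By (6.3),

$$
\nu^{-1}(s_0^2+\nu^2)\,\mathsf PZ=\mathsf PN+O(\ell_n)=q+o(\sqrt m).
$$

Up to $o(m)$, we have

$$
|\Pi U'|^2=m(\Sigma+s^2),\qquad \langle U',\mathsf P\xi\rangle=\langle\Pi U',\xi\rangle=m\Sigma,\qquad |\mathsf P\xi|^2=m(\Sigma-L).
$$

Hence $|q|^2=m(s^2-L)+o(m)$ and $\langle U',q\rangle=ms^2+o(m)$. It follows that

$$
\frac{|a|^2}m=\frac{|\Pi U'|^2}{m}-\frac{\langle U',\mathsf PZ\rangle^2}{m|\mathsf PZ|^2}
=\Sigma-\frac{Ls^2}{s^2-L}+o(1). \tag{6.6}
$$

By (6.5), this is bounded away from zero. Also $\langle a,U'\rangle=|a|^2$, so

$$
\{1+\kappa'(\beta_n-\beta')\}\langle a,x\rangle=|a|^2-\kappa'\langle a,y-\beta_nx\rangle .
$$

By (6.4), $\langle a,x\rangle=|a|^2(1+o(1))$.

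*Step 3. The first stage.* The grid contains a point to which Step 2 applies. Thus the largest value of $|\langle a,x\rangle|/|a|$ is at least a positive multiple of $\sqrt m$. Step 1 now gives

$$
\tilde\beta-\beta_n=O(\ell_n/\sqrt n).
$$

The Borel–Cantelli lemma and the truncation in (3.3) give the almost sure rate in (3.4).

*Step 4. The second stage.* With $\beta_n$ in place of $\tilde\beta$, the two variance estimators have errors $O_P(n^{-1/2})$. By Step 3, their actual errors are $O_P(\ell_n/\sqrt n)=o_P(n^{-1/4})$.

Recentring the cube at $\vartheta_n$ therefore changes the joint law of the data and $\hat\vartheta$ by $o(1)$ in total variation. So we may treat $\hat\vartheta$ as independent of the data and within $O(n^{-1/4})$ of $\vartheta_n$.

The numerator of $\lambda$ vanishes at $\vartheta'=\vartheta_n$. Hence $\lambda=O(n^{-1/4})$ and $\bar\omega\to\omega$. By (6.4) and Step 2,

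$$
|a|\{b(\hat\vartheta)-\beta_n\}=\omega N_0+o_P(1).
$$

The truncation is inactive with probability tending to one. Equations (6.5) and (6.6) complete the proof. ■

**Proof of Lemma 5.3.** Write $W=W_1+W_2$, with independent $N(0,I/2)$ terms, and put $f_j(w)=E\phi_j(S(w+W_2))$. Differentiating the normal density gives $|\nabla f_j|\le\sqrt2$. Therefore

$$
M=\sum_j2^{-j}E\,\nabla f_j(W_1)\nabla f_j(W_1)^{\mathsf T}
$$

has trace at most $2$. Let $\mathcal E_0$ be spanned by its eigenvectors with eigenvalue greater than $2/d$. For a unit vector $e\perp\mathcal E_0$, we have $E\{\partial_ef_j(W_1)\}^2\le2^{j+1}/d$.

The likelihood ratio of $W_1+w$ with respect to $W_1$ has second moment $e^{2|w|^2}$. Hence

$$
|E\,\partial_ef_j(W_1+w)|\le e^{|w|^2}(2^{j+1}/d)^{1/2}.
$$

Integrate along the segment from $w'$ to $w$. ■

**Proof of Lemma 5.4.** Work along a neighbour, denote it by $(\vartheta,\xi)$, and let $U\sim N(\xi,\Gamma(\vartheta))$. In this proof $\nu=n^{-1/5}$ and $d=\lfloor n^{1/5}\rfloor$.

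*Step 1. The denoiser.* Draw $Z\sim N(0,I)$ and form the independent vectors

$$
U_1=U+\nu Z,\qquad U_2=\Pi(U-s^2Z/\nu).
$$

For $w$ in the range of $\Delta$, define an artificial sample and a statistic by

$$
x=U_1-\kappa\omega w,\qquad y=\beta\Delta x+\omega w,\qquad S(w)=\sqrt m\{\beta^*(x,y)-\beta\}. \tag{6.7}
$$

Given $U_1$, take $\mathcal E_0$ from Lemma 5.3. Its projection is a spectral projection of $M$, so it is measurable in $U_1$.

Let $\mathcal E$ be spanned by $\Pi\mathcal E_0$, $\Pi U_1$, and $\Pi D_k(\vartheta,U_1)$ for the first $d$ given denoisers. Let $\mathsf P$ be the projection on $\mathcal E$, and define

$$
D=\mathsf PU_2+\bar\Pi U .
$$

By independence, $E|\mathsf P(U_2-\xi)|^2=O(d/\nu^2)=o(n)$. Also $E|\bar\Pi(U-\xi)|^2=O(K)$. Therefore

$$
\Lambda(D)=L+o_P(1),\qquad L=m^{-1}|\Pi\xi-\mathsf P\xi|^2. \tag{6.8}
$$

Since $U_1$ is an observation at a random neighbour, (c) follows.

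*Step 2. Alternatives in the model.* Fix $\gamma\ge0$ and $u\in\mathbb R$. Put

$$
e=u/\sqrt m,\qquad N=U_1-\xi,\qquad \zeta=\frac{\Pi(\xi-\gamma N)}{\omega\sqrt m}.
$$

Let $Q_u$ be the law of the sample (6.7) when $w=W+u\zeta$, with an independent $W\sim N(0,\Delta)$. We show that $Q_u$ is within $o(1)$, in total variation, of the model law at a random neighbour with slope $\beta+e$.

Replacing $\Pi N$ by $\Delta N$ shifts the conditional mean of $w$ by a vector of norm $o_P(1)$. This costs $o(1)$ in total variation. After the replacement, the cases are independent and normal.

Their means are $Ex=\xi^u:=\xi-\kappa e\Pi\xi$ and

$$
Ey=(\beta+e)\Delta\xi^u-e\bar\Pi\xi+\kappa e^2\Pi\xi .
$$

The last term has norm $o(1)$ and may be dropped. The vector $g=-e\bar\Pi\xi$ is constant over the complete cases of each bin, so it satisfies (A2). Under (A4) it differs from $-e\Delta h$ by $o(1)$ in norm, which justifies Remark 2.3.

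All complete cases have the same covariance matrix, of the form

$$
\operatorname{diag}(\tau^2,\sigma^2)+\nu^2(1,\beta)^{\mathsf T}(1,\beta)+O(n^{-1/2}).
$$

Because $\beta$ stays away from zero, this can be written exactly as

$$
\operatorname{diag}(\tau_u^2,\sigma_u^2)+\nu_1^2(1,\beta+e)^{\mathsf T}(1,\beta+e),
$$

where $\tau_u^2,\sigma_u^2,\nu_1^2$ differ from $\tau^2,\sigma^2,\nu^2$ by $O(n^{-1/2})$. Incomplete cases have variance $\tau^2+\nu^2=\tau_u^2+\nu_0^2$. Since $\nu^2\gg n^{-1/2}$, both $\nu_1^2$ and $\nu_0^2$ are eventually positive.

This is the model law with parameter $(\beta+e,\sigma_u^2,\tau_u^2)$. Its design is $\xi^u$ plus independent normal perturbations of variances $\nu_1^2$ and $\nu_0^2$, which is a random neighbour.

*Step 3. Reduction to the subspace.* The vector $\zeta-\mathsf P\zeta$ lies in the range of $\Pi$ and is orthogonal to $\Pi\mathcal E_0$. It is therefore orthogonal to $\mathcal E_0$. Moreover $|\zeta|=O_P(1)$. By Lemma 5.3, for every $\phi\in C_0(\mathbb R)$,

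$$
E\phi(S(W+u\zeta))-E\phi(S(W+u\mathsf P\zeta))\to0. \tag{6.9}
$$

Put $J=|\mathsf P\zeta|^2$, and give $u$ an independent $N(0,A)$ prior. Given $U_1$, the subspace $\mathcal E$ and $W+u\mathsf P\zeta$, the posterior of $u$ is normal with variance $(J+1/A)^{-1}$. Among intervals of a fixed length, the centred one has the greatest posterior probability.

Apply (6.9) to a continuous function lying between the indicators of $[u-z,u+z]$ and $[u-z-1,u+z+1]$. Integrate over the prior, use Fatou's lemma, and let $A\to\infty$. With $\Phi$ the standard normal distribution function, this gives

$$
\limsup_nE\,2\Phi\big(-(z+1)\sqrt J\big)\ \le\ \sup_u\limsup_nQ_u\big(|\sqrt m(\beta^*-\beta)-u|>z\big). \tag{6.10}
$$

Since $\Pi(\xi-\gamma N)=(1+\gamma)\Pi\xi-\gamma\Pi U_1$ and $\Pi U_1\in\mathcal E$, Pythagoras' theorem gives

$$
\omega^2J=\Sigma+\gamma^2s^2-(1+\gamma)^2L+o_P(1). \tag{6.11}
$$

*Step 4. Conclusions.* In case (a), Step 2 bounds the right side of (6.10) by $2\Phi(-z/\sqrt V)$. For $0<j<1/V$,

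$$
\limsup_nP(J\le j)\le\frac{\Phi(-z/\sqrt V)}{\Phi(-(z+1)\sqrt j)}\longrightarrow0\qquad(z\to\infty).
$$

Taking $\gamma=0$ in (6.11) gives $V\ge\omega^2/\Sigma$. Taking $\gamma=(\Sigma-\omega^2/V)/s^2$ gives

$$
L\le\rho+o_P(1),\qquad \rho=\frac{s^2\gamma}{1+\gamma}.
$$

This $\rho$ is less than $\rho_0$ and satisfies $V(\rho)=V$. Now use (6.8).

In case (b), there is one $z$ such that $\limsup P(\sqrt m|\beta^*-\beta_n|>z)\le1/4$ for all neighbours and all $g$ satisfying (A2). Otherwise, interleaving counterexamples would produce a sequence that is not tight.

Choose $j>0$ with $2\Phi(-(z+1)\sqrt j)\ge1/2$. Then (6.10) gives $\limsup P(J\le j)\le1/2$. With $\gamma=\Sigma/s^2$, equation (6.11) shows that on $\{J>j\}$,

$$
L\le\rho_0-\omega^2j/(1+\gamma)^2+o_P(1).
$$

The constants do not depend on the neighbour, so (5.1) follows. ■

**Proof of Lemma 5.5.** The parameter set is compact. By the minimax theorem [21], the minimax risk is attained and equals the largest Bayes risk.

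Fix a prior and put $Y=\xi+s_*W$. Conditioning on the nearest element of $\mathcal A$ bounds the differential entropy of $Y$:

$$
\mathsf h(Y)\le mH+\tfrac m2\log\{2\pi e(s_*^2+\eta^2)\}.
$$

Let $\mathcal I(Y)$ be the trace of the Fisher information for location. Brown's identity [3] states that the Bayes risk equals $ms_*^2-s_*^4\mathcal I(Y)$. Stam's inequality [19], in its $m$-dimensional form, states that $\mathcal I(Y)\ge2\pi e\,m\exp\{-2\mathsf h(Y)/m\}$. Combining these three facts proves the lemma. ■

**Proof of Lemma 5.6.** Let $p$ be the unconditional density of $Y$, and let $w(x,y)$ be the $N(x,s^2I)$ density at $y$ divided by $p(y)$. Let $p_0$ be the $N(0,(S+s^2)I)$ density.

Markov's inequality gives $p_0(Y)/p(Y)\le k$ with probability tending to one. The law of large numbers then gives

$$
\log w(X,Y)\le\tfrac k2\log(1+S/s^2)+o_P(k).
$$

Choose $H'<H$ for which $\eta_k=P\{w(X,Y)>e^{kH'}\}\to0$. Write $X_1,\dots,X_M$ for the codewords.

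Let $\psi(x,y)$ be vector valued with $|\psi|\le B$. Split $w$ at $e^{kH'}$. Bounding the lower part by its variance and the upper part by its mean gives

$$
\int E\Big|\frac1M\sum_j\big\{(w\psi)(X_j,y)-E(w\psi)(X_j,y)\big\}\Big|\,p(y)\,dy
\le B\Big(\sqrt{e^{kH'}/M}+2\eta_k\Big)=o(B). \tag{6.12}
$$

Taking $\psi=1$ proves (b).

For (a), take $\psi(x,y)=x-E(X\mid Y=y)$ and $B=2\sqrt{kS}$. The left side of (6.12) is then

$$
E\big|E(X\mid Y,X_1,\dots,X_M)-E(X\mid Y)\big| .
$$

The difference is bounded by $B$, so its second moment is $o(k)$. Thus knowing the codebook lowers the expected Bayes risk by only $o(k)$.

By rotational symmetry, $E(X\mid Y)$ is a scalar multiple of $Y$. Finally, $k^{-1}\min_b|X-bY|^2\to Ss^2/(S+s^2)$ in probability, which proves (a). ■
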